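# REPEATED TRUNCATION IN MINIMAL RESIDUAL METHODS WITH GIVEN SEARCH DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Sturler determined which subspace a minimal residual method should keep if it truncates once and the later search directions are known. We treat any number of truncations. Given $N$ linearly independent blocks of search directions and a memory limit for each truncation, let $\sin\theta$ be the largest of the optimal errors of the individual truncations, taken in the worst case over the residual. No strategy has a worst-case total error below $\sin\theta$. We construct a strategy, using all the directions, whose total error $\varepsilon$ satisfies $\varepsilon\le(2+\frac13\ln N)\sin\theta$ and $(1+\varepsilon)/(1-\varepsilon)\le(4N)^{2\theta/\pi}/(1-\sin\theta)^2$. If the block size is unrestricted, the latter bound is sharp for all memory limits, up to a factor that depends only on $\theta$. In contrast, repeating the optimal single truncation can multiply the error by a factor of order $\sqrt N$. We also obtain an a posteriori comparison of GCROT with full GMRES.

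**Key words.** GMRES, GCR, GCROT, truncation, products of projections, Hankel norm approximation

**AMS subject classifications.** Primary, 65F10; Secondary, 15A18, 15A60

## 1. Introduction.

Consider a nonsingular system $Ax=b$ with initial residual $r_0$. A minimal residual method collects search vectors, whose images under $A$ we call *directions*, and removes from $r_0$ its orthogonal projection onto the span of the directions. For GCR [8] and GMRES [13] this span is $AK^i(A,r_0)=\operatorname{span}\{Ar_0,\dots,A^ir_0\}$. When memory is limited, the method works in cycles. In cycle $j$ it holds a subspace $\mathcal S_{j-1}$ and receives a block of directions $F_j$. It then minimizes and truncates:

$$\mathcal M_j=\mathcal S_{j-1}\oplus\operatorname{range}(F_j),\qquad r_j=(I-P_j)r_{j-1},\qquad \mathcal S_j\subset\mathcal M_j. \tag{1.1}$$

Here $P_j$ is the orthogonal projector onto $\mathcal M_j$. Restarted GMRES, truncated GCR, and GCROT [5] all have this form. We assume exact arithmetic throughout.

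De Sturler [5, Theorems 2.2–2.6] analyzed one truncation, that is, two cycles of (1.1) with $F_1$ and $F_2$ given. He expressed the *residual error*, the difference between the computed and the optimal residual, through the singular values $\sigma_i$ of a small matrix $Z$. If $l$ vectors may be kept, the worst-case relative error is minimized by the dominant left singular vectors of $Z$, and the minimum is

$$\sigma_{l+1}\big/(1+\sigma_{l+1}^2)^{1/2}. \tag{1.2}$$

A solver truncates many times, which raises two further questions. First, a discarded vector is no longer available, so the subspaces that are optimal for different truncations are in general incompatible. Is there one sequence of subspaces that serves all truncations? Second, how do the errors of the individual truncations accumulate?

We answer both questions in the setting of the optimality theorem in [5]: the directions are linearly independent and given, and the error is measured for the worst residual. Let $\sin\theta$ be the largest of the numbers (1.2) over the truncations in $N$ cycles. We give a selection rule under which no single truncation loses more than $\sin\theta$. We prove that the total relative error $\varepsilon$ then satisfies

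$$\operatorname{artanh}\varepsilon\le\frac{\theta}{\pi}\ln(4N)+\ln\frac1{1-\sin\theta}. \tag{1.3}$$

It follows that the rule is within a factor $2+\frac13\ln N$ of the best strategy for every set of directions. This factor is below $7$ for a million cycles. We also give directions, in sufficiently large blocks, for which every strategy has $\operatorname{artanh}\varepsilon\ge\frac\theta\pi\ln\frac{N+1}2$.

The rule needs the later directions, and we show that this cannot be avoided. The accumulation bound behind (1.3), however, holds for every choice of subspaces. It therefore applies a posteriori to Krylov methods, which generate their directions as they proceed.

The work that followed [5] has mostly taken other paths. Eiermann, Ernst, and Schneider [7] compare acceleration strategies by means of angles between subspaces. Hicken and Zingg [10] simplify GCROT. Parks et al. [12] and Carlberg, Forstall, and Tuminaro [4] select subspaces for sequences of systems; see also the survey [15]. We know of no optimality result in this literature for a sequence of truncations.

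There are also general estimates for products of projections. If each truncation loses at most $\sin\theta$, the bound of Smith, Solmon, and Wagner [14] gives $1-\varepsilon^2\ge(\cos\theta)^{2N-2}$, which decays exponentially in $N$. By (1.3), the decay is no faster than $N^{-2\theta/\pi}$. Oswald [11] found a logarithmic dependence on the number of steps for SOR, with bounds in terms of the condition number.

Our proofs borrow two ideas. The existence of compatible subspaces is a geometric form of the Hankel norm approximation theorem of Dewilde and van der Veen [6], the time-varying version of [1]. We prove it directly by extending definite subspaces of an indefinite form, in the spirit of Ball and Helton [3]. The passage from an angle condition to an analytic function with values in a sector goes back to Helson and Szegő [9], as does the use of power singularities as examples. Our main new step is to obtain such a function from the overlapping projections in (1.1).

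Section 2 contains the theory and section 3 the computation of the subspaces. Section 4 gives two examples, one of which proves sharpness, and section 5 gives conclusions.

## 2. Repeated truncation and the residual error.

We first attach the matrix $Z$ of [5] to each truncation.

DEFINITION 2.1. *Let $N\ge2$, let $F=[F_1|\cdots|F_N]$ be a complex matrix of full column rank, and let $\mathcal X=\operatorname{range}(F)$. For $0\le j\le N$ let*

$$\mathcal V_j=\operatorname{range}[F_1|\cdots|F_j],\qquad \mathcal W_j=\operatorname{range}[F_{j+1}|\cdots|F_N],$$

*and let $\Pi_j$ be the orthogonal projector onto $\mathcal V_j$. For $1\le j<N$, partition the QR-decomposition of $F$ after block $j$ and define $Z_j$ by*

$$F=[C_j|Q_j]\begin{bmatrix}\star&B_j\\0&R_j\end{bmatrix},\qquad Z_j=B_jR_j^{-1}. \tag{2.1}$$

*The singular values $\sigma_1(Z_j)\ge\sigma_2(Z_j)\ge\cdots$ are continued by zeros.*

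Norms are Euclidean or spectral, and orthogonal complements are taken in $\mathcal X$. We write $\mathcal M\ominus\mathcal S$ for $\mathcal M\cap\mathcal S^\perp$.

DEFINITION 2.2. *A* strategy *is a sequence of subspaces $\mathcal S_j$ as in (1.1), with $\mathcal S_0=\mathcal S_N=\{0\}$. It is* admissible *for the limits $l_1,\dots,l_{N-1}$ if $\dim\mathcal S_j\le l_j$. Its* total error *is*

$$\varepsilon=\|E\|,\qquad E=(I-P_N)\cdots(I-P_1):\mathcal X\to\mathcal X .$$

*Let $\mathcal Y_j=\mathcal S_j\oplus\mathcal W_j$. For $1\le j<N$, the* local loss *of truncation $j$ is*

$$\gamma_j=\max\{\operatorname{dist}(r,\mathcal Y_j):\ r\in\mathcal V_j^\perp,\ \|r\|=1\}.$$

The optimal residual $r_*$ is the component of $r_0$ orthogonal to $\mathcal X$. It is not changed by any cycle, so

$$r_N-r_*=E(r_0-r_*). \tag{2.2}$$

Thus $\varepsilon$ is the worst-case residual error relative to the optimal correction. The number $\gamma_j$ is the worst-case error studied in [5], which would result if truncation $j$ were the only one. We will often use

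$$\mathcal V_j=\mathcal M_1+\dots+\mathcal M_j,\qquad \mathcal Y_j=\mathcal M_{j+1}+\dots+\mathcal M_N. \tag{2.3}$$

In particular, the spaces $\mathcal Y_j$ decrease from $\mathcal Y_0=\mathcal X$ to $\mathcal Y_N=\{0\}$.

THEOREM 2.3. *Let $F$ be as in Definition 2.1, let limits $l_j\ge0$ be given, and let*

$$\sigma=\max_{1\le j<N}\sigma_{l_j+1}(Z_j),\qquad\theta=\arctan\sigma .$$

(i) *Every admissible strategy has $\varepsilon\ge\max_j\gamma_j\ge\sin\theta$.*

(ii) *There is an admissible strategy, depending on $F$ but not on $r_0$, with $\max_j\gamma_j=\sin\theta$. It satisfies*

$$\frac{1+\varepsilon}{1-\varepsilon}\le\frac{(4N)^{2\theta/\pi}}{(1-\sin\theta)^2}\qquad\text{and}\qquad\varepsilon\le\Big(2+\frac13\ln N\Big)\sin\theta. \tag{2.4}$$

(iii) *For every $N\ge2$, all limits $l_j$, and every $\theta_0\in(0,\pi/2)$, there is a matrix $F$, with blocks of $1+\sum_jl_j$ columns, such that $\theta\le\theta_0$ and every admissible strategy has*

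$$\frac{1+\varepsilon}{1-\varepsilon}\ge\Big(\frac{N+1}2\Big)^{2\theta_0/\pi}. \tag{2.5}$$

For $N=2$ we have $\mathcal M_1=\mathcal V_1$ and $\mathcal M_2=\mathcal Y_1$, so $\varepsilon=\gamma_1$. In that case (i) and the first statement of (ii) reduce to (1.2). Letting $\theta_0\to0$ in (iii) shows that the coefficient $\frac13$ in (2.4) cannot be replaced by a number below $\frac1\pi$.

Part (i) follows from the next lemma. Part (ii) follows from Theorems 2.5 and 2.6, and part (iii) is proved in section 4.

LEMMA 2.4. *For a given strategy, let $T_c$ have orthonormal columns with $\operatorname{range}(C_jT_c)=\mathcal V_j\ominus\mathcal S_j$. Let $t_j=\|T_c^HZ_j\|$, with $t_j=0$ if $T_c$ is empty. Then*

$$\varepsilon\ge\gamma_j=t_j/(1+t_j^2)^{1/2}.$$

*If $\dim\mathcal S_j\le l$, then $t_j\ge\sigma_{l+1}(Z_j)$.*

*Proof.* By (2.1), $\mathcal W_j=\operatorname{range}(C_jZ_j+Q_j)$. Hence $\mathcal W_j^\perp$ consists of the vectors

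$$y=C_jw-Q_jZ_j^Hw,\qquad\text{for which}\quad\|\Pi_jy\|=\|w\|,\quad\|(I-\Pi_j)y\|=\|Z_j^Hw\|. \tag{2.6}$$

Such a vector lies in $\mathcal Y_j^\perp$ exactly when $w\in\operatorname{range}(T_c)$. Now $\gamma_j$ is the norm of the product of the projectors onto $\mathcal Y_j^\perp$ and $\mathcal V_j^\perp$. Taking adjoints, we see that it is the norm of $I-\Pi_j$ restricted to $\mathcal Y_j^\perp$. This gives the formula for $\gamma_j$. The bound on $t_j$ is the min-max theorem, as in [5, Theorem 2.5].

A vector in $\mathcal V_j^\perp$ is unchanged by the first $j$ cycles. The remaining cycles subtract vectors in $\mathcal Y_j$, by (2.3). Therefore

$$(I-E)\mathcal V_j^\perp\subset\mathcal Y_j\qquad(0\le j\le N), \tag{2.7}$$

which implies $\varepsilon\ge\gamma_j$. $\square$

**Simultaneous truncation.** By Lemma 2.4, the bound $t_j\le\tau$ requires one kept vector for each singular value of $Z_j$ above $\tau$. The following rule achieves the bound for all $j$ with exactly this number of vectors.

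THEOREM 2.5. *Let $\tau>0$ differ from all singular values of all $Z_j$. For $j=1,\dots,N-1$ in turn, let $M_j$ have orthonormal columns with $\operatorname{range}(C_jM_j)=\mathcal M_j$, and form*

$$\Omega_j=M_j^H(\tau^2I-Z_jZ_j^H)^{-1}M_j. \tag{2.8}$$

*Let the columns of $X_j$ be an orthonormal basis for the invariant subspace of $\Omega_j$ that belongs to its negative eigenvalues, and keep $\mathcal S_j=\operatorname{range}(C_jM_jX_j)$. Then, for all $j$,*

$$\dim\mathcal S_j=\#\{i:\sigma_i(Z_j)>\tau\}\qquad\text{and}\qquad t_j<\tau .$$

*With $\sigma$ as in Theorem 2.3, these strategies converge along some sequence $\tau\downarrow\sigma$ to an admissible strategy with $t_j\le\sigma$ for all $j$.*

*Proof.* Let $\Gamma=\tau^2I-Z_jZ_j^H$, and define on $\mathcal X$ the Hermitian forms

$$\phi_j(y)=\tau^2\|\Pi_jy\|^2-\|(I-\Pi_j)y\|^2 .$$

Since the spaces $\mathcal V_j$ increase, $\phi_j\ge\phi_{j-1}$. For $y$ as in (2.6) we have $\phi_j(y)=w^H\Gamma w$. We show by induction that $\phi_j$ is positive definite on $\mathcal Y_j^\perp$, which for $j\ge1$ means that $t_j<\tau$. For $j=0$ the space is $\{0\}$.

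Let $j\ge1$. Since $\mathcal Y_{j-1}=\mathcal M_j\oplus\mathcal W_j$, the space $\mathcal Y_{j-1}^\perp$ consists of the vectors (2.6) with $M_j^Hw=0$. On this space $\phi_{j-1}$ is positive definite, and hence so is $\phi_j$. Complete $M_j$ to a unitary matrix $[M_j|M_c]$, and write $\Gamma$ in this basis with blocks $\Gamma_{ik}$. We have shown that $\Gamma_{22}=M_c^H\Gamma M_c$ is positive definite (or empty).

The Schur complement of $\Gamma_{22}$ is nonsingular, because $\Gamma$ is, and its inverse is $\Omega_j$. For $w=M_jw_1+M_cw_2$ we therefore have

$$w^H\Gamma w=w_1^H\Omega_j^{-1}w_1+\tilde w_2^H\Gamma_{22}\tilde w_2,\qquad\tilde w_2=w_2+\Gamma_{22}^{-1}\Gamma_{21}w_1. \tag{2.9}$$

By the law of inertia, $\Omega_j$ and $\Gamma$ have the same number of negative eigenvalues. This gives $\dim\mathcal S_j$. If the vector (2.6) is orthogonal to $\mathcal S_j$, then $X_j^Hw_1=0$, so (2.9) is positive unless $w=0$. This completes the induction.

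For $\tau$ slightly larger than $\sigma$, we have $\dim\mathcal S_j=\#\{i:\sigma_i(Z_j)>\sigma\}\le l_j$. By compactness, all $\mathcal S_j$ converge along some sequence $\tau\downarrow\sigma$. For $\mathcal S_j\subset\mathcal V_j$, the condition $\mathcal S_j\subset\mathcal M_j$ says that the projection onto $\mathcal V_{j-1}$ along $\operatorname{range}(F_j)$ maps $\mathcal S_j$ into $\mathcal S_{j-1}$. This condition passes to the limit, and $t_j$ is continuous in $\mathcal S_j$. $\square$

**Accumulation of the local losses.** The next theorem makes no assumption on how the subspaces were chosen or on their dimensions.

THEOREM 2.6. *Let $0\le\theta<\pi/2$. Every strategy with $\gamma_j\le\sin\theta$ for all $j$ satisfies (2.4).*

The proof uses two classical results.

*Arveson's distance formula* [2]. Let a matrix $W$ be partitioned into $N\times N$ blocks. The minimum of $\|W-L\|$ over block lower triangular $L$ equals the maximum, over $1\le j<N$, of the norm of the submatrix of $W$ in block rows $1,\dots,j$ and block columns $j+1,\dots,N$. Rectangular or empty blocks are allowed, as one sees by padding with zeros.

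*Szegő's inequality* [16]. If $q$ is a polynomial of degree at most $k$ with $|\operatorname{Re}q(z)|\le1$ for $|z|=1$, then $|q'(z)|\le k$ for $|z|\le1$.

We also need two lemmas. Let $\Sigma_\theta$ be the closed sector $\{\rho e^{i\varphi}:\rho\ge0,\ |\varphi|\le\theta\}$.

LEMMA 2.7. *Let $0\le\theta<\pi/2$, and let $p$ be a polynomial of degree at most $k$, where $k\ge1$. If $p(0)=1$ and $p(z)\in\Sigma_\theta$ for $|z|=1$, then*

$$\mu:=\max_{|z|=1}|p(z)|\le(2k-1)^{2\theta/\pi}/(1-\sin\theta).$$

*Proof.* We may assume that $p$ is not constant. The sector is convex, so $p$ maps the unit disk into it. By the open mapping theorem, $\theta>0$ and the open disk is mapped into the interior of the sector. Hence $p^{\pi/(2\theta)}$ is analytic in the open disk, has positive real part, and equals $1$ at $0$. The Schwarz lemma gives

$$|p(z)|\le\Big(\frac{1+|z|}{1-|z|}\Big)^{2\theta/\pi}\qquad(|z|<1).$$

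On the unit circle $|\operatorname{Im}p|\le\mu\sin\theta$, so $|p'|\le k\mu\sin\theta$ in the disk by Szegő's inequality. Choose $z_0$ on the circle with $|p(z_0)|=\mu$, and compare $p(z_0)$ with $p((1-1/k)z_0)$. This gives $\mu\le(2k-1)^{2\theta/\pi}+\mu\sin\theta$. $\square$

LEMMA 2.8. *Every strategy has $\varepsilon<1$. Moreover, any $u,v\in\mathcal X$ can be written as $u=\sum_{j=1}^Nu_j$ and $v=\sum_{j=1}^Nv_j$, with terms in $\mathcal X$ that satisfy*

$$u_j\perp\mathcal V_{j-1},\qquad Eu_j\perp\mathcal Y_{j-1},\qquad E^Hv_j\perp\mathcal V_j,\qquad v_j\perp\mathcal Y_j, \tag{2.10}$$

$$u_i^H(I-E^HE)u_j=v_i^H(I-EE^H)v_j=0\qquad\text{for }i\ne j, \tag{2.11}$$

$$u_i^H(I-E^HE)E^Hv_j=0\qquad\text{for }i\le j. \tag{2.12}$$

*Proof.* Run (1.1) from $r_0=u$, and let $\delta_j(u)=P_jr_{j-1}$ be the correction made in cycle $j$. We have $r_{j-1}\perp\mathcal S_{j-1}$ and $\mathcal S_{j-1}\subset\mathcal M_j$. Hence $\delta_j(u)\in\mathcal M_j\ominus\mathcal S_{j-1}$. The theorem of Pythagoras and polarization give

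$$x^H(I-E^HE)x'=\sum_{j=1}^N\delta_j(x)^H\delta_j(x')\qquad(x,x'\in\mathcal X). \tag{2.13}$$

If all $\delta_j(u)$ vanish, then $u$ is orthogonal to every $\mathcal M_j$, so $u=0$. Thus $\varepsilon<1$. The dimensions of the spaces $\mathcal M_j\ominus\mathcal S_{j-1}$ add up to $\dim\mathcal X$. Therefore $u\mapsto(\delta_1(u),\dots,\delta_N(u))$ is a linear bijection from $\mathcal X$ onto the product of these spaces.

Define $u_j$ by $\delta_j(u_j)=\delta_j(u)$ and $\delta_i(u_j)=0$ for $i\ne j$. Then $u=\sum_ju_j$. No cycle before cycle $j$ changes $u_j$, so $u_j$ is orthogonal to $\mathcal M_1,\dots,\mathcal M_{j-1}$. No later cycle changes $(I-P_j)u_j$, so this vector equals $Eu_j$ and is orthogonal to $\mathcal M_j,\dots,\mathcal M_N$. With (2.3) and (2.13), this proves (2.10) and (2.11) for the $u_j$.

The operator $E^H$ applies the same projections in reverse order. Its correction from $\mathcal M_j$ lies in $\mathcal M_j\ominus\mathcal S_j$, because $\mathcal S_j\subset\mathcal M_j\cap\mathcal M_{j+1}$ for $j<N$. Since $\mathcal S_0=\mathcal S_N=\{0\}$, these dimensions again add up to $\dim\mathcal X$. The same argument therefore yields the $v_j$.

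Finally, $E^Hv_j\perp\mathcal V_j$ implies $\delta_i(E^Hv_j)=0$ for $i\le j$. So (2.12) follows from (2.13). $\square$

*Proof of Theorem* 2.6. Let $\gamma=\sin\theta$. Represent the identity on $\mathcal X$ by a block matrix $W$, using orthonormal bases of the spaces $\mathcal V_k\ominus\mathcal V_{k-1}$ for the block columns and of the spaces $\mathcal Y_{i-1}\ominus\mathcal Y_i$ for the block rows. The submatrices in Arveson's formula then have norms $\gamma_j$. Hence there is an operator $\Theta$ on $\mathcal X$ with

$$\|\Theta\|\le\gamma,\qquad(I-\Theta)\mathcal V_j^\perp\subset\mathcal Y_j\quad(0\le j\le N). \tag{2.14}$$

By (2.7), the difference $\Delta=E-\Theta$ satisfies

$$\Delta\mathcal V_j^\perp\subset\mathcal Y_j\qquad(0\le j\le N). \tag{2.15}$$

Choose unit vectors $u,v$ with $Eu=\varepsilon v$ and $E^Hv=\varepsilon u$, and decompose them as in Lemma 2.8. For $|z|=1$ define

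$$\hat u=\sum_{j=1}^Nz^{-(2j-1)}u_j,\qquad\hat v=\sum_{j=1}^Nz^{-2j}v_j,\qquad x=\hat u+E^H\hat v,\qquad y=E\hat u+\hat v,$$

and

$$h(z)=\|x\|^2+\|y\|^2-2y^H\Theta x .$$

Since $|2y^H\Theta x|\le\gamma(\|x\|^2+\|y\|^2)$, we have $h(z)\in\Sigma_\theta$. At $z=1$ we have $x=(1+\varepsilon)u$ and $y=(1+\varepsilon)v$, so

$$|h(1)|\ge2(1-\gamma)(1+\varepsilon)^2. \tag{2.16}$$

We now show that $h$ is a polynomial in $z$. Substituting $\Theta=E-\Delta$ and expanding gives

$$h(z)=\hat u^H(I-E^HE)\hat u+\hat v^H(I-EE^H)\hat v+2\hat u^H(I-E^HE)E^H\hat v+2y^H\Delta x. \tag{2.17}$$

By (2.11), the first two terms do not depend on $z$. Setting $z=1$ shows that each equals $1-\varepsilon^2$. By (2.12), the third term contains only the powers $z^{2i-1-2j}$ with $i>j$.

For the last term, write $x=\sum_{k=1}^{2N}z^{-k}x_k$ and $y=\sum_{k=1}^{2N}z^{-k}y_k$, where

$$(x_{2j-1},y_{2j-1})=(u_j,Eu_j),\qquad(x_{2j},y_{2j})=(E^Hv_j,v_j).$$

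By (2.10), $x_k\perp\mathcal V_{\lfloor k/2\rfloor}$ and $y_k\perp\mathcal Y_{\lfloor k/2\rfloor}$. For $i\le k$, (2.15) gives $\Delta x_k\in\mathcal Y_{\lfloor k/2\rfloor}\subset\mathcal Y_{\lfloor i/2\rfloor}$, so $y_i^H\Delta x_k=0$. Hence

$$y^H\Delta x=\sum_{i>k}z^{i-k}\,y_i^H\Delta x_k .$$

Thus $h=2(1-\varepsilon^2)p$ on the unit circle, where $p$ is a polynomial of degree at most $2N-1$ with $p(0)=1$. Lemma 2.7 and (2.16) yield

$$(1-\gamma)\frac{1+\varepsilon}{1-\varepsilon}\le|p(1)|\le\frac{(4N)^{2\theta/\pi}}{1-\gamma}.$$

This is the first inequality in (2.4), which is equivalent to (1.3).

The second inequality is trivial for $\gamma\ge\frac12$. For $\gamma\le\frac12$, convexity gives $\theta\le\pi\gamma/3$ and $-\ln(1-\gamma)\le\gamma\ln4$. So (1.3) implies

$$\varepsilon\le\operatorname{artanh}\varepsilon\le\gamma\big(\tfrac13\ln N+\tfrac43\ln4\big),$$

and $\frac43\ln4<2$. $\square$

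Applying Theorem 2.6 to the limit strategy of Theorem 2.5 proves Theorem 2.3(ii).

**The effect on GCROT.** In GCROT [5, section 3], a cycle performs $m$ Arnoldi steps, starting from the current residual and orthogonalizing against the kept vectors. This gives a matrix $W_m$ of search vectors, and the cycle has the form (1.1) with $F_j=AW_m$. The directions depend on earlier truncations, but a completed run determines both $F$ and a strategy.

COROLLARY 2.9. *Suppose that GCROT starts with no kept vectors and performs $N\ge2$ cycles of length $m$, and that the $Nm$ directions are linearly independent. Let $\sin\theta$ be the largest local loss of this run, and let $r_*$ be the residual after $Nm$ steps of full GMRES. Then*

$$\|r_0\|^2-\|r_N\|^2\ \ge\ (1-\sin\theta)^2(4N)^{-2\theta/\pi}\big(\|r_0\|^2-\|r_*\|^2\big).$$

*Proof.* By induction, $r_{j-1}$ and $\mathcal S_{j-1}$ lie in $K^{(j-1)m+1}(A,r_0)$, and $\operatorname{range}(F_j)\subset AK^{jm}(A,r_0)$. Counting dimensions gives $\mathcal X=AK^{Nm}(A,r_0)$, so $r_*$ is the optimal residual in (2.2). Since $r_*\perp\mathcal X$,

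$$\|r_N\|^2\le\|r_*\|^2+\varepsilon^2(\|r_0\|^2-\|r_*\|^2).$$

Now use $1-\varepsilon^2\ge(1-\varepsilon)/(1+\varepsilon)$ and Theorem 2.6. $\square$

## 3. Implementation.

The rule of Theorem 2.5 uses only the triangular factor of $F$, so selecting the subspaces requires no further operations with long vectors. Represent $\mathcal S_j$ by $T_j=M_jX_j$, with $T_0$ empty, and choose $\tau$ slightly larger than $\sigma$. Truncation $j$ then consists of three steps.

1. Pad $T_{j-1}$ with zero rows, append $C_j^HF_j$, and orthonormalize the columns to obtain $M_j$. The block $C_j^HF_j$ is part of the triangular factor.
2. Compute $Z_j$ from (2.1) and $\Omega_j$ from (2.8).
3. Compute the eigenvectors $X_j$ of $\Omega_j$ with negative eigenvalues, and set $T_j=M_jX_j$.

The eigenvalue problem has order $\dim\mathcal M_j$, and the linear system in (2.8) has order $\dim\mathcal V_j$. The resulting strategy satisfies (2.4) with $\theta=\arctan\tau$. Alternatively, one can prescribe $\tau$ and let the rule determine the memory.

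At the first truncation $M_1$ is unitary, and the rule keeps the dominant left singular vectors of $Z_1$, as in [5]. At later truncations it is a Rayleigh–Ritz procedure for the shifted and inverted matrix $Z_jZ_j^H$. Through the Schur complement in (2.9), it takes into account the directions that have already been discarded.

No deterministic rule that ignores the later directions can satisfy (2.4) for all $F$. To see this, let $N=2$ and $l_1\ge1$, and let $F_1$ have $l_1+1$ columns. The rule chooses $\mathcal S_1$ orthogonal to some unit vector $c\in\mathcal V_1$. Take $F_2=c+\eta q$, where $\eta>0$ and $q$ is a unit vector orthogonal to $\mathcal V_1$. Then $Z_1$ has rank one, so $\theta=0$, whereas $\varepsilon=(1+\eta^2)^{-1/2}$.

## 4. Examples.

We discuss two problems that can be analyzed by hand. The first proves Theorem 2.3(iii). The second compares our rule with repeated use of the optimal single truncation.

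**Problem 1.** Let $\alpha=2\theta_0/\pi\in(0,1)$ and $(1-z)^{-\alpha}=\sum_{k\ge0}\beta_kz^k$. Let $H$ be the real lower triangular Toeplitz matrix of order $N$ with entries $H_{ik}=\beta_{i-k}$. For $c\in\mathbb C^N$,

$$c^HHc=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^{-\alpha}\Big|\sum_kc_ke^{ikt}\Big|^2dt .$$

The function $(1-e^{it})^{-\alpha}$ is integrable, and its argument lies in $(-\theta_0,\theta_0)$. Hence $c^HHc\in\Sigma_{\theta_0}$, and $G=(H+H^H)/2$ is positive definite with unit diagonal. Choose $F=[f_1\,\cdots\,f_N]$ with $F^HF=G$, and let each block be a single column.

We first bound $\sigma_1(Z_j)$. Let $c$ be supported on $\{1,\dots,j\}$ and $d$ on $\{j+1,\dots,N\}$, with $\|Fc\|=\|Fd\|=1$. Then $c^HHd=0$ and $d^HHc=2d^HGc$. As $\zeta$ runs through the unit circle, $(c+\zeta d)^HH(c+\zeta d)$ describes a circle in $\Sigma_{\theta_0}$. Its radius is $2|d^HGc|$, and its center has real part $2$.

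The distances from this center to the two lines bounding the sector have average $2\sin\theta_0$. Thus $|(Fd)^HFc|\le\sin\theta_0$. Since $\mathcal W_j=\operatorname{range}(C_jZ_j+Q_j)$, this means that

$$\sigma_1(Z_j)\le\tan\theta_0. \tag{4.1}$$

Next consider the strategy that keeps nothing, with error operator $E_0$ and total error $\varepsilon_0$. By the bijection in the proof of Lemma 2.8, there is a vector $u$ with $\delta_j(u)=f_j$ for all $j$. Let $\mathbf 1=(1,\dots,1)^T$. Then $u-E_0u=F\mathbf 1$, and $\|u\|^2-\|E_0u\|^2=N$ by (2.13). Therefore

$$\frac{\mathbf 1^TG\mathbf 1}N\le\frac{(\|u\|+\|E_0u\|)^2}{\|u\|^2-\|E_0u\|^2}\le\frac{1+\varepsilon_0}{1-\varepsilon_0}.$$

The number $\mathbf 1^TG\mathbf 1=\sum_{k<N}(N-k)\beta_k$ is the coefficient of $z^{N-1}$ in $(1-z)^{-\alpha-2}$. This gives

$$\frac{\mathbf 1^TG\mathbf 1}N=\prod_{k=2}^N\Big(1+\frac\alpha k\Big)\ge\prod_{k=2}^N\Big(1+\frac1k\Big)^\alpha=\Big(\frac{N+1}2\Big)^\alpha .$$

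So $\varepsilon_0$ satisfies (2.5), which settles the case where all $l_j=0$.

For general limits, let $m=1+\sum_jl_j$ and take the blocks $f_j\otimes I_m$. The matrices $Z_j$ become $Z_j\otimes I_m$, so $\theta\le\theta_0$ by (4.1). For an admissible strategy, $P_j$ differs from $f_jf_j^H\otimes I_m$ by a matrix of rank $\dim\mathcal S_{j-1}$. Hence $E-E_0\otimes I_m$ has rank less than $m$. The dominant right singular subspace of $E_0\otimes I_m$ has dimension at least $m$, so it contains a unit vector on which the two operators agree. Thus $\varepsilon\ge\varepsilon_0$, and the proof of Theorem 2.3 is complete. $\square$

**Problem 2.** Let $s>0$ and all $l_j=1$. Let $a_1,\dots,a_{N-1}$, $b_1,\dots,b_{N-1}$, $g_1,\dots,g_N$ be orthonormal, and take

$$\begin{aligned}F_1&=[\,a_1\,|\,b_1\,],\\F_j&=[\,g_j+sa_{j-1}\,|\,a_j\,|\,b_j\,]\qquad(1<j<N),\\F_N&=[\,g_N+sa_{N-1}\,|\,g_1+\tfrac s2(b_1+\dots+b_{N-1})\,].\end{aligned}$$

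The space $\mathcal W_j$ has an orthogonal basis that consists of

$$g_{j+1}+sa_j,\qquad g_1+\tfrac s2(b_1+\dots+b_j),$$

and the vectors $a_i,b_i,g_{i+1}$ with $j<i<N$. The latter vectors are orthogonal to $\mathcal V_j$. Hence the nonzero singular values of $Z_j$ are $s$ and $s\sqrt j/2$. So $\sigma\le s$, and the strategy of Theorem 2.3(ii) has

$$\varepsilon\le\big(2+\tfrac13\ln N\big)s. \tag{4.2}$$

Now apply the optimal single truncation of [5] in every cycle to the available space $\mathcal M_j$, with all later directions known. We claim that it keeps $\mathcal S_j=\operatorname{span}\{a_j\}$. We have $\mathcal M_1=\operatorname{span}\{a_1,b_1\}$ and, inductively, $\mathcal M_j=\operatorname{span}\{a_{j-1},g_j,a_j,b_j\}$ for $1<j<N$. The matrix $Z$ of the pair $(\mathcal M_j,\mathcal W_j)$ has two nonzero singular values: $s$ for the direction $a_j$, and $\frac s2(1+(j-1)s^2/4)^{-1/2}<s$ for the direction $b_j$. This proves the claim. The same choice results if only the next block $F_{j+1}$ is used.

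The residual $r_0=g_1\in\mathcal X$ is unchanged until the last cycle. Its distance to $\mathcal M_N$ gives

$$\varepsilon\ge\frac\kappa{(1+\kappa^2)^{1/2}},\qquad\kappa=\frac s2\sqrt{N-1}. \tag{4.3}$$

Each $b_j$ is less important than $a_j$ when it is discarded, but the last cycle needs the sum of all the $b_j$. For $s=N^{-1/4}$ and $N\to\infty$, the error (4.3) tends to $1$. With the same memory limits, the error (4.2) tends to $0$.

## 5. Conclusions.

For given, linearly independent directions, the singular values that govern one truncation also determine the best worst-case error of $N$ cycles, to within a factor $2+\frac13\ln N$. Local losses of size $\sin\theta$ increase $(1+\varepsilon)/(1-\varepsilon)$ at most like $N^{2\theta/\pi}$, and this exponent is attained. Repeating the optimal single truncation does not achieve these bounds, whereas the rule (2.8), which accounts for earlier discards, does.

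For a Krylov method the results are a posteriori, since changing a truncation changes the later directions. It remains open for which classes of matrices the $Z_j$ can be predicted well enough to use (2.8) during the iteration.
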